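\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{DEF}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Detecting Correlation in Stochastic Block Models in Almost Linear Time: Explicit Gaps below Otter's Threshold for Any Number of Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two stochastic block models with $k\ge2$ symmetric communities and constant average degree, which are either independent or subsampled from a common parent with probability $s$. For $k=2$, Chen, Ding, Gong and Li showed that above the Kesten--Stigum threshold the two cases can be distinguished in polynomial time when $s>\sqrt\alpha-\delta$, where $\alpha\approx0.338$ is Otter's constant and $\delta$ is a very small constant. We give a test that runs in time $n^{1+o(1)}$ and breaks Otter's threshold by an explicit amount for every $k$. At distance $\Delta$ above the Kesten--Stigum threshold our gap is at least of order $\Delta^2$, and for $k\ge5$ it does not vanish as $\Delta\to0$. The required correlation is $O(k^{-1/2})$ for large $k$. At large degree it approaches the threshold for counting trees with known labels, about $0.421$ for $k=2$.

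These results follow from one criterion: the test succeeds whenever the local limits of the two graphs, decorated with their Kesten--Stigum martingale limits, have infinite chi-square divergence from independence. Our statistic counts \emph{decorated paths}, whose covariance is given by an explicit product formula.
\end{abstract}

\tableofcontents

\section{Introduction}

Correlation detection is the testing counterpart of graph matching. One observes two graphs and has to decide whether their edges are correlated through a hidden vertex correspondence. For sparse Erd\H{o}s--R\'enyi graphs, counting trees solves this problem efficiently when the correlation exceeds $\sqrt\alpha\approx0.582$, where $1/\alpha$ is the growth rate of the number of unlabeled trees \cite{Ott48,MWXY24}. The analysis of low-degree polynomials indicates that this is best possible \cite{DDL23}. We study how far community structure lowers this threshold.

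For $a,c\in\mathbb Z_k$, write $\omega(a,c)=k\mathbf 1_{a=c}-1$.

\begin{DEF}[Stochastic block model]
Let $k\ge2$, $\lambda>0$ and $\epsilon\in(-\frac1{k-1},1)$. Give the vertices $v\in[n]$ independent uniform labels $\sigma_v\in\mathbb Z_k$. Given the labels, join each pair $u,v$ independently with probability $\frac\lambda n(1+\epsilon\omega(\sigma_u,\sigma_v))$. The law of this graph is denoted by $\mathcal S(n,\frac\lambda n;k,\epsilon)$.
\end{DEF}

\begin{DEF}[Correlated stochastic block model]
Let $s\in(0,1)$ and $G\sim\mathcal S(n,\frac\lambda n;k,\epsilon)$. Form $A$ and $B$ by keeping each edge of $G$ with probability $s$, all choices being independent, and then rename the vertices of $B$ by a uniform permutation $\pi_*$. The law of $(A,B)$ is denoted by $\Pb$. The law of two independent samples from $\mathcal S(n,\frac{\lambda s}n;k,\epsilon)$ is denoted by $\Qb$.
\end{DEF}

All parameters are fixed and known. We put
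\[
d=\lambda s,\qquad \gamma=\epsilon^2d,
\]
so that each graph lies above the Kesten--Stigum (KS) threshold when $\gamma>1$. To our knowledge, the best previous result in this regime is that of Chen, Ding, Gong and Li \cite[Theorem 1.3]{CDGL25}. For $k=2$, $\epsilon>0$ and $\gamma=1+\Delta$, they distinguish $\Pb$ from $\Qb$ in time $O(n^C)$ when $s>\sqrt\alpha-\delta$. With their choice of parameters, $1/\delta$ exceeds a fourfold exponential of $1/\Delta$, and $C>\Delta^{-1000}$. They leave the case $k>2$ open, as does \cite{Li25}.

To state our result, let $\alpha_k$ be the radius of convergence of the generating function of unlabeled rooted trees with $k$-colored vertices. For instance $\alpha_2\approx0.177$. Define
\begin{equation}\label{eq-bY}
b=\sqrt{1-\epsilon}\cdot\frac{k-2+\sqrt{1+(k-1)\epsilon}}{k-1},\qquad Y=(k-1)\,b^8\Big(1-\frac1\gamma\Big)^2.
\end{equation}
We have $0<b\le1$. Moreover $b^2=1-\epsilon^2$ if $k=2$, and $b^2\ge1-\epsilon$ if $\epsilon>0$.

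\begin{thm}\label{thm-main}
Let $k\ge2$ and $\gamma>1$. In each of the following cases there is a randomized test with running time $n^{1+o(1)}$ whose error probabilities under $\Pb$ and $\Qb$ tend to $0$.
\begin{enumerate}
\item[(1)] $\displaystyle s^2\ge\min\Big\{\frac{\alpha}{1+Y/20},\ \frac1{1+Y}\Big\}$.
\item[(2)] $k\ge5$ and $s>\sqrt\alpha-\delta_0$, where $\delta_0=\delta_0(k,\epsilon)>0$ does not depend on $\gamma$.
\item[(3)] $s^2>\alpha_k$ and $\lambda\ge\lambda_0(k,\epsilon,s)$.
\end{enumerate}
More generally, such a test exists whenever the joint law of the two observed trees of Definition~\ref{def-limit} has infinite chi-square divergence from the product of its marginals.
\end{thm}

\begin{remark}
For $k=2$ and $\gamma=1+\Delta$, Item (1) gives a gap of order $(1-\epsilon^2)^4\Delta^2/(1+\Delta)^2$ below $\sqrt\alpha$. Item (3) lowers the required correlation from $0.582$ to $0.421$ at large degree. For fixed $\epsilon>0$ and $\gamma>1$, Item (1) requires only $s\ge Ck^{-1/2}$.
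\end{remark}

\begin{remark}
For $\gamma<1$ there is low-degree evidence that detection is hard for all $s<\sqrt\alpha$, at least at large degree \cite{CDGL24,Li25}. Item (2) therefore suggests that for $k\ge5$ the computational threshold in $s$ jumps at the KS threshold.
\end{remark}

\subsection{Other related works}

\textbf{Community recovery.} Efficient weak recovery above the KS threshold was established in \cite{Mas14,MNS18,BLM15,AS18}. We use the matrix of self-avoiding paths from \cite{Mas14} and the martingale of \cite{KS66}, which also describes the informative eigenvectors in \cite{BLM15}. Setting edges aside and identifying communities from third moments are familiar devices; see for instance \cite{HS17}. Item (2) rests on the second-order expansion with which Sly \cite{Sly11} showed that the KS bound is not tight for $k\ge5$.

\textbf{Tree counting and correlated trees.} Centered tree counts were introduced for detection in \cite{MWXY24} and extended to matching in \cite{MWXY23}. Ganassali, Massouli\'e and Semerjian \cite{GMS24} diagonalized the likelihood ratio of correlated Galton--Watson trees and showed that its second moment diverges for $s^2>\alpha$. Our criterion is the analogue of this divergence for block models.

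\textbf{Correlated stochastic block models.} Efficient matching was studied in \cite{YSC23,CR24} for growing degree, and the subcritical constant-degree regime in \cite{CDGL24,Li25}. The observation that known labels would allow one to count colored trees appears in \cite{CDGL24,CDGL25}. The idea of reading labels through long paths attached to a tree is due to \cite{CDGL25}, and it is our starting point.

\subsection{Key challenges and algorithmic innovations}

There are two difficulties, both identified in \cite{CDGL25}. The first is that counts of different trees become correlated once they are weighted by label estimates. In \cite{CDGL25} this is handled by placing very few decorations on carefully selected trees, which is why the gain is small. We instead compute the covariance and invert it. Our graphs consist of a path with a rooted tree attached to each inner vertex and with many centered leaves at its two ends. These leaves force two correlated copies to share the whole path, so the covariance becomes a product along a Markov chain. It then suffices to find finitely many rooted decorations whose total signal exceeds one.

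The second difficulty is that label estimates depend on the edges being counted. We set aside a vanishing fraction of the edges. A power iteration alternates between short self-avoiding paths in the main graph and fresh batches of these reserved edges. Conditionally on the main graph and on the earlier rounds, its output is a linear function of the labels plus noise that is \emph{independent} across vertices. Paths of length $(\log\log n)^2$ suffice to average out this noise, so all our subgraphs can be enumerated directly.

\subsection{Discussions and perspectives}

\underline{The sharp threshold.} We conjecture that for $\gamma>1$ the chi-square criterion gives the computational threshold. We do not prove a lower bound here.

\underline{Partial recovery.} It would be interesting to use rooted decorated paths to recover part of $\pi_*$ throughout the supercritical regime. This seems to need longer paths than our analysis allows.

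\subsection{Notation and paper organization}

Let $K(a,c)=(1+\epsilon\omega(a,c))/k$. In the \emph{broadcast law} on a tree $U$, the root label is uniform and the labels follow the kernel $K$ along the edges; its expectation is $\E_U$. Fix row vectors $\psi(a)\in\mathbb R^{k-1}$ with $\langle\psi(a),\psi(c)\rangle=\omega(a,c)$. For uniform $a$ they have mean zero and identity covariance, and $K\psi=\epsilon\psi$. Let $\mathfrak G$ be the group of the $k!$ orthogonal matrices that permute them. Put $\chi_j(a)=e^{2\pi\mathrm i ja/k}$.

Roots are denoted by $o$, and embeddings and isomorphisms of rooted trees preserve the root. An embedding is an injective graph homomorphism. A root is never called a leaf. Function spaces are complex, with $\langle f,g\rangle=\E f\bar g$. We write w.h.p.\ for ``with probability $1-o(1)$''. Implicit constants may depend on the fixed parameters, and running time counts arithmetic operations on real numbers.

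Section~\ref{sec-main} states the criterion and constructs the statistic. Sections~\ref{sec-first} and \ref{sec-second} estimate its moments, and Section~\ref{sec-alg} approximates it efficiently. The appendices contain facts about random trees and verify the criterion in the three cases of Theorem~\ref{thm-main}.

\section{Main results and discussions}\label{sec-main}

We assume $\gamma>1$ from now on. In particular $d>|d\epsilon|>1$.

\subsection{The limiting trees and the criterion}

\begin{DEF}\label{def-limit}
Let $\cG$ be a Galton--Watson tree with offspring law $\mathrm{Poi}(\lambda)$ and broadcast labels. Let $\cT,\cT'$ be the labeled root components of two independent bond percolations on $\cG$ with parameter $s$. For $u\in\cT$, let $\cT_u$ be the subtree rooted at $u$, and put
\[
h_u^t=(d\epsilon)^{-t}\sum_{v\in\cT_u:\ \mathrm{dist}(u,v)=t}\psi(\sigma_v),\qquad h_u=\lim_{t\to\infty}h_u^t.
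\]
The \emph{observed tree} $O(\cT)$ is the unordered tree $\cT$ with the vectors $h_u$ and without the labels. Formally $O=(O_t)_{t\ge0}$, where $O_0(\cT)=h_o$ and $O_{t+1}(\cT)$ is the multiset of the $O_t(\cT_u)$ over the children $u$ of $o$.
\end{DEF}

The limit exists because $h^t_u$ is a martingale with
\begin{equation}\label{eq-mart}
\E\big[|h_u^t-h_u^{t-1}|^2\mid\sigma_u\big]=(k-1)\gamma^{-t}.
\end{equation}
Since $d\epsilon\,h_o$ is the sum of $h_u$ over the children of $o$, the variable $O_{t+1}$ determines $O_t$. Let $\cO\subset L^2(\cT)$ be the space of square-integrable functions of $O(\cT)$.

For $f\in L^2(\cT)$ put $\widehat f=\E[f(\cT)\mid\cG]$. The trees $\cT,\cT'$ are i.i.d.\ given $\cG$, so $\E f(\cT)\overline{g(\cT')}=\langle\widehat f,\widehat g\rangle$. For a closed subspace $\cV$ with orthonormal basis $(f_\beta)$, define
\[
H(\cV)=\sum_{\beta,\beta'}\big|\langle\widehat f_\beta,\widehat f_{\beta'}\rangle\big|^2.
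\]
This is a squared Hilbert--Schmidt norm, so it does not depend on the basis. By Parseval's identity, $H(\cO)-1$ is the chi-square divergence in Theorem~\ref{thm-main}.

The \emph{shift} adds $1$ to every label. It preserves the law of $(\cG,\cT,\cT')$ and the space $\cO$. A function has \emph{charge} $j\in\mathbb Z_k$ if the shift multiplies it by $\chi_j(1)$. The map $f\mapsto\widehat f$ preserves charge, and different charges are orthogonal. If $f$ has charge $0$, then $\E[f\mid\sigma_o]$ is constant. For a shift-invariant space $\cV$, let $\cV_j$ be its part of charge $j$. Then $H(\cV)=\sum_jH(\cV_j)$, and we define
\begin{equation}\label{eq-I}
I(\cV)=H(\cV_0)+b^4\sum_{j\ne0}H(\cV_j)\ \ge\ b^4H(\cV).
\end{equation}

\begin{thm}\label{thm-criterion}
If $s^2I(\cO)>1$, then a randomized test with running time $n^{1+o(1)}$ distinguishes $\Pb$ from $\Qb$ with error probabilities $o(1)$.
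\end{thm}

\begin{thm}\label{thm-explicit}
In each of the cases (1)--(3) of Theorem~\ref{thm-main}, we have $s^2I(\cO)>1$.
\end{thm}

By \eqref{eq-I}, these two results imply Theorem~\ref{thm-main}. Theorem~\ref{thm-explicit} is proved in Appendix~\ref{app-explicit}. Appendix~\ref{app-equiv} shows that $s^2I(\cO)>1$ is in fact equivalent to $H(\cO)=\infty$. Until the end of Section~\ref{sec-alg} we assume $s^2I(\cO)>1$.

\subsection{Choices of decorations and parameters}\label{sec-choice}

A \emph{pattern} $p=(\tau,w)$ is a finite rooted tree $\tau$ with a weight $w$, which is a function of the labels on $\tau$. Its \emph{count} $N(p)=N(p;\cT)$ is the sum of $w$ over all embeddings of $\tau$ in $\cT$. We also allow the vertices to carry auxiliary i.i.d.\ variables, independent of everything else, on which $w$ may depend.

\begin{DEF}
A \emph{template} $f$ consists of a finite rooted tree $\tau$, a list $u_1,\dots,u_r$ of distinct marked leaves, and a real $r$-linear form $w$ on $\mathbb R^{k-1}$, where $r\ge0$. For $t\le\infty$, with $h^\infty=h$, put
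\[
N^t(f)=\sum_{\phi:\tau\hookrightarrow\cT}w\big(h^t_{\phi(u_1)},\dots,h^t_{\phi(u_r)}\big).
\]
\end{DEF}

For finite $t$, this is the count of a pattern $f^{[t]}$. To form it, attach a path of length $t$ to each marked leaf, and call the far ends of these paths the \emph{tips}. The weight is $(d\epsilon)^{-rt}w$, evaluated at the vectors $\psi(\sigma_v)$ of the tips $v$.

\begin{lemma}\label{lem-dense}
The variables $N^\infty(f)$ span a dense subspace of $\cO$.
\end{lemma}

The proof is in Appendix~\ref{app-dense}. Let $\mathcal F_D$ be the direct sum of the spaces of forms over all marked trees with fewer than $D$ vertices. The shift acts on this finite-dimensional space and commutes with each $N^t$. By Lemma~\ref{lem-dense} we can fix $D\ge3$ such that the span $\cV$ of $N^\infty(\mathcal F_D)$ satisfies $s^2I(\cV)>1$. Choose a shift-invariant complement of $\ker N^\infty$ in $\mathcal F_D$, and a basis $f_1,\dots,f_m$ of this complement such that the $N^\infty(f_i)$ are orthonormal. None of these choices depends on $n$. Set
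\[
\ell=\log n,\qquad t=\lfloor(\log\log n)^2\rfloor,\qquad L=\lfloor\log\log\log n\rfloor.
\]
Obtain $A^0,B^0$ from $A,B$ by removing each edge independently with probability $1/\ell$. This pair follows our model with $s,d,\gamma$ replaced by
\[
s_n=(1-1/\ell)s,\qquad d_n=\lambda s_n,\qquad\gamma_n=\epsilon^2d_n.
\]
From here to the end of Section~\ref{sec-alg}, the trees $\cT,\cT'$ and the patterns $f^{[t]}$ use these parameters. We will often use that
\begin{equation}\label{eq-scales}
e^{O(L)}=\ell^{o(1)},\qquad \ell^{O(L)}=e^{o(t)},\qquad \ell^{O(Lt)}=n^{o(1)}.
\end{equation}

\subsection{Construction of decorated paths}

A pattern is \emph{admissible} if it has $O(t)$ vertices, its weight is real and $O(1)$, its degrees are at most $D$, and its root has at most $D-2$ children. Each $f_i^{[t]}$ is a sum of $O(1)$ admissible patterns.

\begin{DEF}\label{def-path}
Let $p_i=(\tau_i,w_i)$, $1\le i\le L$, be admissible. The \emph{decorated path} $T$ consists of a path $v_0,\dots,v_{L+1}$, the tree $\tau_i$ rooted at $v_i$ for each $1\le i\le L$, and $D$ leaves at $v_0$ and $D+1$ leaves at $v_{L+1}$. These $2D+1$ leaves are the \emph{anchors}, and $E_*$ is the set of their edges. Put
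\[
X(p_1,\dots,p_L;A^0)=\frac{1}{\sqrt{n\,d_n^{L+2D+2}D!\,(D+1)!}}\sum_{\phi}\prod_{i=1}^Lw_i(\phi)\prod_{e\in E(T)\setminus E_*}A^0_{\phi(e)}\prod_{e\in E_*}\Big(A^0_{\phi(e)}-\frac{d_n}n\Big).
\]
Here $\phi$ runs over the injections $V(T)\to[n]$, and $w_i(\phi)$ is the weight of the image of $\tau_i$. We extend $X$ multilinearly to sums of patterns.
\end{DEF}

For $\mathbf i\in[m]^L$ and $\xi\in\mathbb R^{n\times(k-1)}$, let $X_{\mathbf i}(A^0,\xi)$ be $X(f_{i_1}^{[t]},\dots,f_{i_L}^{[t]};A^0)$, modified so that a tip mapped to $v$ reads the row $\xi_v$ in place of $\psi(\sigma_v)$. Let $\Psi^A,\Psi^B$ be the matrices with rows $\psi(\sigma_v)$ for the two graphs. Define the vectors
\[
X^A=X(A^0,\Psi^A),\qquad X^B=X(B^0,\Psi^B)\qquad\text{in }\mathbb R^{[m]^L}.
\]
Write $\mathbf N=(N^t(f_i))_{i\le m}$, and let $\sigma_0,\dots,\sigma_L$ be a stationary Markov chain with kernel $K$. Put
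\begin{align*}
\Gamma_1(a)&=\E[\mathbf N(\cT)\mathbf N(\cT)^\top\mid\sigma_o=a],&\Gamma&=\E\bigotimes_{i=1}^L\Gamma_1(\sigma_i),\\
M_1(a)&=\E[\mathbf N(\cT)\mathbf N(\cT')^\top\mid\sigma_o=a],&M&=s_n^{L+2D+2}\,\E\bigotimes_{i=1}^LM_1(\sigma_i).
\end{align*}
Conditional expectation is a contraction, so $0\preceq M_1(a)\preceq\Gamma_1(a)$ and hence $0\preceq M\preceq\Gamma$. We will see that $\Gamma$ is invertible. Our statistic is
\[
\Phi=(X^A)^\top WX^B,\qquad\text{where }W=\Gamma^{-1}M\Gamma^{-1}.
\]

\begin{thm}\label{thm-stat}
Let $\mu=\tr(WM)$. Then $\mu\to\infty$, and
\[
\E_\Pb\Phi=\mu+o(1),\qquad\E_\Qb\Phi^2=\mu+o(1),\qquad\operatorname{Var}_\Pb\Phi\le2\mu+o(1).
\]
\end{thm}

The statistic $\Phi$ uses the true labels at the tips. Section~\ref{sec-alg} shows how to do without them.

\section{Estimation of first moment}\label{sec-first}

The vector $X^B$ does not depend on how the vertices are named, so we take $\pi_*=\mathsf{id}$ in this section and the next. We begin with the covariance formula.

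\begin{lemma}\label{lem-cov}
Uniformly over admissible patterns,
\[
\E_\Pb\big[X(p_1,\dots,p_L;A^0)X(p'_1,\dots,p'_L;B^0)\big]=s_n^{L+2D+2}\,\E\prod_{i=1}^Lc_i(\sigma_i)+O(n^{-1+o(1)}),
\]
where $c_i(a)=\E[N(p_i;\cT)N(p_i';\cT')\mid\sigma_o=a]$. If both counts are taken in the same graph, the formula holds with $\cT$ in place of $\cT'$ and without the power of $s_n$.
\end{lemma}

\begin{proof}
For later use, consider a product of $r\le4$ counts. Group the $r$-tuples of injections according to which vertices they identify, and let $U$ be the resulting simple union graph. There are $(Lt)^{O(Lt)}=n^{o(1)}$ groups. Given the labels, the factors belonging to distinct edges of $U$ are independent, and each has expectation $O(1/n)$. Thus the contribution of a group is at most
\begin{equation}\label{eq-order}
n^{|V(U)|-|E(U)|-r/2+o(1)}
\end{equation}
in absolute value.

Suppose that an anchor $u$, with neighbor $v$, is not identified with a vertex of another copy. Its edge has conditional expectation $\frac{d_n\epsilon}n\omega(\sigma_u,\sigma_v)$, and no other factor involves $\sigma_u$. Averaging over $\sigma_u$ shows that the group contributes exactly zero. We may therefore assume that every anchor is shared.

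Now let $r=2$, with copies $T,T'$. Then $U$ is connected, and by \eqref{eq-order} we may assume that it is a tree. The intersection $T\cap T'$ is then a subtree containing all the anchors. It therefore contains the path $v_0,\dots,v_{L+1}$ and all edges in $E_*$. So $v_{L+1}$ has degree at least $D+2$ in $T'$, and $v_0$ has degree at least $D+1$ in $T'$. By admissibility, $v_{L+1}=v'_{L+1}$ and $v_0=v_0'$. It follows that the two paths coincide, that the anchors are matched in one of $D!(D+1)!$ ways, and that each $\tau_i$ is glued to $\tau_i'$ along a common rooted subtree.

Such a group has $n^{|V(U)|}(1+O(n^{-1+o(1)}))$ injections. An edge $uv$ of $U$ contributes $\frac{d_n}n(1+\epsilon\omega(\sigma_u,\sigma_v))(1+O(1/n))$, with an extra factor $s_n$ if it is used in both $A^0$ and $B^0$. On a tree, $\prod_{uv}(1+\epsilon\omega(\sigma_u,\sigma_v))$ is the density of the broadcast law with respect to uniform labels. Before normalization, the group thus contributes
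\[
n\,d_n^{|E(U)|}s_n^{|E(T\cap T')|}\,\E_U\prod_iw_iw_i'+O(n^{o(1)}).
\]
Given the labels on the path, the sum over gluings factorizes over $i$. By Lemma~\ref{lem-glue}, the $i$th factor is $c_i(\sigma_i)$. If both counts use the same graph, the factors $s_n$ do not appear.
\end{proof}

The next inequality gives lower bounds on $H$ without orthogonalizing the functions that we can observe. It holds for any two random objects that are i.i.d.\ given a third one.

\begin{lemma}\label{lem-diag}
Let $x_\beta$ be unit vectors in a closed subspace $\mathcal U\subset L^2(\cT)$, and let $(y_\beta)$ be orthonormal in $L^2(\cG)$. Then $H(\mathcal U)\ge\sum_\beta|\langle\widehat x_\beta,y_\beta\rangle|^4$.
\end{lemma}

\begin{proof}
Let $P:\mathcal U\to L^2(\cG)$ be the map $x\mapsto\widehat x$. Then
\[
H(\mathcal U)=\|P^*P\|_{\rm HS}^2=\|PP^*\|_{\rm HS}^2\ge\sum_\beta\|P^*y_\beta\|^4\ge\sum_\beta|\langle x_\beta,P^*y_\beta\rangle|^4.\qedhere
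\]
\end{proof}

\begin{lemma}\label{lem-innov}
There are functions $\varphi_j(a,c)$ of charge $j\in\mathbb Z_k$, with $\varphi_0=1$, such that the following holds for every $a$. The functions $\varphi_j(a,\cdot)$ are orthonormal in $L^2(K(a,\cdot))$, and in this space $\langle\chi_j,\varphi_j(a,\cdot)\rangle=b$ for $j\ne0$.
\end{lemma}

\begin{proof}
For $c\sim K(0,\cdot)$, the vector $(\chi_j(c)-\epsilon)_{j\ne0}$ is centered with covariance $\Sigma=(1-\epsilon)(\Id+\epsilon\mathbf 1\mathbf 1^\top)$. Let $(\varphi_j(0,c))_{j\neq0}$ be its image under $\Sigma^{-1/2}$. The required inner products are the diagonal entries of $\Sigma^{1/2}$, which equal $b$. Finally set $\varphi_j(a,c)=\chi_j(a)\varphi_j(0,c-a)$.
\end{proof}

\begin{lemma}\label{lem-chain}
Suppose that the entries of $\mathbf N$ are linearly independent and that their span $\mathcal U$ is shift-invariant. Then $\Gamma$ is invertible and $\mu\ge s_n^{2(L+2D+2)}I(\mathcal U)^L$.
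\end{lemma}

\begin{proof}
With $\kappa=k\min K>0$, comparison with independent uniform labels gives
\begin{equation}\label{eq-Gamma}
\Gamma\succeq\kappa^L\big(\E\,\mathbf N\mathbf N^\top\big)^{\otimes L}\succ0.
\end{equation}
Given $\sigma_0,\dots,\sigma_L$, let $(\cG_i,\cT_i,\cT_i')$, $1\le i\le L$, be independent triples with root labels $\sigma_i$. Then $(\cT_i)$ and $(\cT'_i)$ are i.i.d.\ given $(\sigma_0,\cG_1,\dots,\cG_L)$. Let $\mathcal U^{(L)}$ be the span of the products $\prod_ig_i(\cT_i)$ with $g_i\in\mathcal U$. The products of entries of $\mathbf N$ have Gram matrix $\Gamma$, and their conditional expectations have Gram matrix $s_n^{-(L+2D+2)}M$. Hence
\[
\mu=\|\Gamma^{-1/2}M\Gamma^{-1/2}\|_F^2=s_n^{2(L+2D+2)}H(\mathcal U^{(L)}).
\]

Choose an orthonormal basis $(g_\beta)$ of $\mathcal U$ such that $g_\beta$ has a charge $j(\beta)$ and $\langle\widehat g_\beta,\widehat g_{\beta'}\rangle=\rho_\beta\mathbf 1_{\beta=\beta'}$. Discard the indices with $\rho_\beta=0$, and put $z_\beta=\rho_\beta^{-1/2}\,\overline{\chi_{j(\beta)}(\sigma_o)}\,\widehat g_\beta$. Each $z_\beta$ has charge $0$. So $\E[z_\beta\bar z_{\beta'}\mid\sigma_o]$ is constant, and it equals $\mathbf 1_{\beta=\beta'}$ when $j(\beta)=j(\beta')$. For a word $\boldsymbol\beta=(\beta_1,\dots,\beta_L)$, define
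\[
x_{\boldsymbol\beta}=\prod_ig_{\beta_i}(\cT_i),\qquad y_{\boldsymbol\beta}=\prod_i\varphi_{j(\beta_i)}(\sigma_{i-1},\sigma_i)\,z_{\beta_i}(\cG_i).
\]
Since $\E[|g_\beta|^2\mid\sigma_o]=1$, each $x_{\boldsymbol\beta}$ is a unit vector. To compute inner products, integrate out the trees first and then $\sigma_L,\dots,\sigma_1$ in turn. Lemma~\ref{lem-innov} shows that the $y_{\boldsymbol\beta}$ are orthonormal and that
\[
\langle\widehat x_{\boldsymbol\beta},y_{\boldsymbol\beta}\rangle=\prod_i\sqrt{\rho_{\beta_i}}\;b^{\mathbf 1\{j(\beta_i)\ne0\}}.
\]
Lemma~\ref{lem-diag} now gives $H(\mathcal U^{(L)})\ge\big(\sum_\beta\rho_\beta^2\,b^{4\cdot\mathbf 1\{j(\beta)\ne0\}}\big)^L=I(\mathcal U)^L$.
\end{proof}

\begin{proposition}\label{prop-first}
We have $\|\Gamma\|,\|W\|\le e^{O(L)}$, $\mu\to\infty$ and $\E_\Pb\Phi=\mu+o(1)$.
\end{proposition}

\begin{proof}
For fixed $t$, Lemma~\ref{lem-glue} shows that $\Gamma_1(a)$ and $M_1(a)$ are continuous in the subsampling probability. By Lemma~\ref{lem-bracket} they converge as $t\to\infty$, locally uniformly in that probability. So as $n\to\infty$ they converge to the corresponding matrices of the orthonormal family $N^\infty(f_i)$ at parameter $s$. Thus $\|\Gamma\|\le e^{O(L)}$, and \eqref{eq-Gamma} gives $\|W\|\le\|\Gamma^{-1}\|\le e^{O(L)}$.

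The shift acts on $\mathbf N$ by a matrix that does not depend on $n$. Hence the span $\mathcal U$ of its entries is shift-invariant and $s_n^2I(\mathcal U)\to s^2I(\cV)>1$. Lemma~\ref{lem-chain} gives $\mu\to\infty$. Finally, Lemma~\ref{lem-cov} shows that $\E_\Pb X^A(X^B)^\top=M+O(n^{-1+o(1)})$ entrywise, so $\E_\Pb\Phi=\mu+o(1)$.
\end{proof}

\section{Estimation of second moment}\label{sec-second}

\begin{proof}[Proof of Theorem~\ref{thm-stat}]
By Proposition~\ref{prop-first}, only the two second moments remain. Put $\widetilde M=\Gamma^{-1/2}M\Gamma^{-1/2}$, so that $0\preceq\widetilde M\preceq\Id$ and $\mu=\tr\widetilde M^2$. By Lemma~\ref{lem-cov}, both $X^A$ and $X^B$ have second moment matrix $\Gamma+O(n^{-1+o(1)})$. Under $\Qb$ they are independent, so
\[
\E_\Qb\Phi^2=\tr(W\Gamma W\Gamma)+o(1)=\mu+o(1).
\]

Under $\Pb$, apply the first two paragraphs of the proof of Lemma~\ref{lem-cov} with $r=4$. Every anchor is shared, so each component of $U$ contains at least two copies. Hence $|V(U)|-|E(U)|\le2$. Equality holds only if $U$ consists of two disjoint trees, each the union of two copies. By \eqref{eq-order}, all other groups together contribute $O(n^{-1+o(1)})$.

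For two disjoint trees the expectation factorizes. So does the number of injections, up to a factor $1+O(n^{-1+o(1)})$. Summing over the three ways to pair the copies, we get
\[
\E_\Pb\big[X^A_{\mathbf i}X^B_{\mathbf j}X^A_{\mathbf i'}X^B_{\mathbf j'}\big]=M_{\mathbf i\mathbf j}M_{\mathbf i'\mathbf j'}+\Gamma_{\mathbf i\mathbf i'}\Gamma_{\mathbf j\mathbf j'}+M_{\mathbf i\mathbf j'}M_{\mathbf i'\mathbf j}+O(n^{-1+o(1)}).
\]
Therefore $\E_\Pb\Phi^2=\mu^2+\tr\widetilde M^2+\tr\widetilde M^4+o(1)$. Also $(\E_\Pb\Phi)^2=\mu^2+o(1)$, because $\mu\le m^L$ and the error in the first moment is $O(n^{-1+o(1)})$. Since $\tr\widetilde M^4\le\mu$, the variance bound follows.
\end{proof}

\section{Approximating the statistic}\label{sec-alg}

We now compute a substitute for $\Psi=\Psi^A$ from the graph $A$ alone. Let $J=\lceil\ell\rceil$ and $p=d/(2\ell(J+2))$. For a $(k-1)\times(k-1)$ matrix $g$, write
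\[
\mathsf m(g)=\Big(\frac1k\sum_a(\psi(a)g)^{\otimes2},\ \frac1k\sum_a(\psi(a)g)^{\otimes3}\Big).
\]

\medskip\noindent\textbf{Algorithm 1} (computation of $\widetilde\Psi$).
\begin{enumerate}
\item Give each edge of $A\setminus A^0$ a uniform orientation and a uniform index in $[J+2]$. Let $A^j$ be the adjacency matrix of the arcs with index $j$. Put $Q_j=(p\epsilon)^{-1}(A^j-\frac pn\mathbf 1\mathbf 1^\top)$.
\item Let $S_{uv}$ be $(d_n\epsilon)^{-t}$ times the number of self-avoiding paths of length $t$ from $u$ to $v$ in $A^0$.
\item Let $\xi_0\in\mathbb R^{n\times(k-1)}$ have i.i.d.\ $N(0,n)$ entries. Compute $\xi_j=Q_jS\xi_{j-1}$ for $1\le j\le J$. Put $\xi=\xi_J$, $\xi'=Q_{J+1}S\xi_{J-1}$ and $\xi''=Q_{J+2}S\xi_{J-1}$.
\item Among the matrices with entries in $\ell^{-3}\mathbb Z\cap[-2\ell,2\ell]$, find $\Lambda$ for which
\[
\Big(\frac1n\sum_v\xi_v\Lambda\otimes\xi_v'\Lambda,\ \frac1n\sum_v\xi_v\Lambda\otimes\xi'_v\Lambda\otimes\xi''_v\Lambda\Big)
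\]
is closest to $\mathsf m(\Id)$, where $v$ indexes rows. Output $\widetilde\Psi=\xi\Lambda$.
\end{enumerate}

\begin{proposition}\label{prop-approx}
W.h.p.\ there is $g_A\in\mathfrak G$ such that
\[
\big|X_{\mathbf i}(A^0,\widetilde\Psi g)-X_{\mathbf i}(A^0,\Psi g_Ag)\big|\le\ell^{-1/2}\qquad\text{for all }\mathbf i\in[m]^L,\ g\in\mathfrak G.
\]
\end{proposition}

This statement involves only one graph, so it applies under both $\Pb$ and $\Qb$.

We first simplify the law of the matrices $A^j$. Given the labels, the indicators that a pair of vertices forms an edge of $A^0$, or one of the possible arcs, are mutually exclusive. Making them independent with the same means costs $O(1/(\ell n^2))$ in total variation per pair. Adding loops to the $A^j$, $j\ge1$, with the corresponding probabilities costs $O(1/\ell)$ in total. So we may assume that, given $(\sigma,A^0)$, all entries of all $Q_j$ are independent, with
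\begin{equation}\label{eq-Q}
\E Q_j=\Psi\Psi^\top/n,\qquad\operatorname{Var}\big((Q_j)_{uv}\big)\le\frac{k}{p\epsilon^2n}\le\frac{\ell^3}n.
\end{equation}
Put $\rho=\gamma_n^{-t/2}$. It is smaller than any power of $1/\ell$, and $\rho=n^{-o(1)}$.

\begin{lemma}\label{lem-S}
W.h.p.\ all label frequencies are within $n^{-1/3}$ of $1/k$, and
\[
\|S\|_F^2\le n\ell\rho^2,\qquad\|S\Psi\|_F^2\le n\ell,\qquad\|\Psi^\top S\Psi/n-\Id\|\le n^{-1/3}.
\]
\end{lemma}

\begin{proof}
Group pairs of paths by their union, as in Lemma~\ref{lem-cov}. Connected unions with a cycle contribute at most $n^{o(1)}$ to each expectation below. Two paths with the same ends coincide or create a cycle, so $\E\|S\|_F^2\le n\gamma_n^{-t}+n^{o(1)}$. For two paths with the same starting point, the unions that are trees are the gluings of Lemma~\ref{lem-glue}. Hence $\E\|S\Psi\|_F^2\le n\E|h_o^t|^2+n^{o(1)}=O(n)$.

Next, $\E\Psi^\top S\Psi/n=(1+O(t^2/n))\Id$. Disjoint paths give independent terms, and intersecting pairs contribute at most $n^{1+o(1)}$. So each entry of $\Psi^\top S\Psi/n$ has variance at most $n^{-1+o(1)}$. Markov's and Chebyshev's inequalities complete the proof.
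\end{proof}

Write $\xi_j=\Psi\Theta_j+\zeta_j$, where $\Theta_j=\Psi^\top S\xi_{j-1}/n$. Let $\mathcal A_j$ be the $\sigma$-field generated by $\sigma,A^0,\xi_0,\dots,\xi_{j-1}$. By \eqref{eq-Q}, given $\mathcal A_j$ the rows of $\zeta_j$ are independent and centered, with second moments at most $\ell^3\|S\xi_{j-1}\|_F^2/n$. Put $\Theta=\Theta_J$ and $\zeta=\zeta_J$.

\begin{lemma}\label{lem-power}
On an event in $\mathcal A_J$ of probability $1-o(1)$, we have $\|\Theta\|\le\ell^2$ and $\|\Theta^{-1}\|\le\ell$, and each row of $\zeta$ has conditional second moment at most $\ell^7$.
\end{lemma}

\begin{proof}
Fix $(\sigma,A^0)$ as in Lemma~\ref{lem-S}. Put $a_j^2=\E\|\Theta_j\|_F^2$ and $e_j=\E\|S\xi_j\|_F^2/n$. Then $a_1^2\le k\ell$ and $e_0=(k-1)\|S\|_F^2\le n\rho$. For a fixed matrix $P$ we have $\E\|P\zeta_j\|_F^2\le\ell^3e_{j-1}\|P\|_F^2$. Apply this with $P=S$ and with $P=\Psi^\top S/n$. Since $\Theta_{j+1}=(\Psi^\top S\Psi/n)\Theta_j+\Psi^\top S\zeta_j/n$, we obtain
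\[
e_j\le\ell a_j^2+\rho e_{j-1},\qquad\big(\E\|\Theta_{j+1}-\Theta_j\|_F^2\big)^{1/2}\le n^{-1/3}a_j+\big(\ell^4e_{j-1}/n\big)^{1/2}.
\]
We claim that $a_j\le\ell$ and $e_{j-1}\le2\ell^3+n\rho^j$ for $1\le j\le J$. Suppose this holds up to $j$. The first inequality then gives the bound on $e_j$. The second shows that each of the first $j$ increments of $\Theta$ has norm at most $\rho^{1/3}$ in $L^2$, so $a_{j+1}\le\sqrt{k\ell}+J\rho^{1/3}\le\ell$. This proves the claim. In particular $e_{J-1}\le3\ell^3$. By Markov's inequality, w.h.p.
\[
\|S\xi_{J-1}\|_F^2\le n\ell^4,\qquad\|\Theta\|\le\ell^2,\qquad\|\Theta-\Theta_1\|\le1/\ell.
\]

The columns of $\Theta_1$ are i.i.d.\ centered Gaussian vectors with covariance $\Psi^\top S^2\Psi/n$. For a unit vector $x$ we have $|S\Psi x|\,|\Psi x|\ge x^\top\Psi^\top S\Psi x\ge(1-o(1))n$ and $|\Psi x|^2=(1+o(1))n$. So this covariance is at least $\frac12\Id$. Hence the least singular value of $\Theta_1$ is w.h.p.\ at least $2/\ell$, and then $\|\Theta^{-1}\|\le\ell$.
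\end{proof}

\begin{lemma}\label{lem-calib}
W.h.p.\ there is $g_A\in\mathfrak G$ with $\|\Theta\Lambda-g_A\|=O(1/\ell)$.
\end{lemma}

\begin{proof}
Given $\mathcal A_J$, the matrices $\xi,\xi',\xi''$ are i.i.d.\ with independent rows. By Lemma~\ref{lem-power} and Chebyshev's inequality, w.h.p.\ the pair in Step 4 is within $n^{-1/4}$ of $\mathsf m(\Theta\Lambda)$ for each of the $\ell^{O(1)}$ candidates. The candidate nearest to $\Theta^{-1}$ has $\Theta\Lambda=\Id+O(1/\ell)$. So the minimizer satisfies $\mathsf m(\Theta\Lambda)=\mathsf m(\Id)+O(1/\ell)$. The first component of $\mathsf m$ shows that $\Theta\Lambda$ is within $O(1/\ell)$ of an orthogonal matrix.

The stabilizer of $\mathsf m(\Id)$ in the orthogonal group is $\mathfrak G$. For $k=2$ the two groups coincide. For $k\ge3$, maximize $\sum_ay_a^3$ subject to $\sum y_a=0$ and $\sum y_a^2=1$. By Lagrange multipliers a maximizer takes only two values. If the larger value occurs $j$ times, the objective is $(k-2j)/\sqrt{kj(k-j)}$, which is largest for $j=1$. So the maximizers of $x\mapsto\sum_a\langle x,\psi(a)\rangle^3$ on the unit sphere are the vectors $\psi(a)/|\psi(a)|$, and the stabilizer must permute them.

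The orbit map of a compact Lie group induces a smooth embedding of the quotient by the stabilizer, and such an embedding is bi-Lipschitz. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-approx}]
Call a count \emph{elementary} if each decoration comes from a marked tree with fewer than $D$ vertices, and each tip reads $(d_n\epsilon)^{-t}$ times one coordinate of either $\Psi$ or $\zeta$. There are $e^{O(L)}$ elementary counts, each with $O(L)$ tips. Call a count \emph{noisy} if some tip reads $\zeta$.

We have $\widetilde\Psi=\Psi\Theta\Lambda+\zeta\Lambda$. By multilinearity, the difference to be bounded is a linear combination of elementary counts. On the event of Lemma~\ref{lem-calib}, the noisy counts have coefficients of size at most $\ell^{O(L)}$, and the others have coefficients of size at most $e^{O(L)}/\ell$.

By Lemmas~\ref{lem-cov} and \ref{lem-bracket}, a count that is not noisy has second moment at most $e^{O(L)}$. By \eqref{eq-scales}, these counts contribute at most $\ell^{-2/3}$ w.h.p.

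A noisy count has the form $X'=\sum_{\mathbf v}c(\mathbf v)\prod_{i=1}^r\zeta_{v_i,j_i}$. Here $1\le r=O(L)$, the sum is over tuples of distinct vertices, and $c$ depends only on $(\sigma,A^0)$. Given $\mathcal A_J$, two terms are orthogonal unless their tuples are permutations of each other. On the event of Lemma~\ref{lem-power} we therefore have
\[
\E[X'^2\mid\mathcal A_J]\le r!\,\ell^{7r}\sum_{\mathbf v}c(\mathbf v)^2.
\]
Now $\E\sum_{\mathbf v}c(\mathbf v)^2$ is the second moment of the same count when each noisy tip reads its own family of independent random signs. The sum of such signs over generation $t$ of $\cT$, multiplied by $(d_n\epsilon)^{-t}$, has second moment $\gamma_n^{-t}=\rho^2$ given $\sigma_o$. Lemmas~\ref{lem-cov} and \ref{lem-bracket} thus give
\[
\E\sum_{\mathbf v}c(\mathbf v)^2\le e^{O(L)}\rho^2+n^{-1+o(1)}.
\]
So the noisy counts contribute at most $\ell^{O(L)}\rho=o(1/\ell)$ w.h.p., again by \eqref{eq-scales}.
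\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-criterion}]
Run Algorithm 1 on each graph, and decide for $\Pb$ if
\[
\max_{g,g'\in\mathfrak G}X(A^0,\widetilde\Psi^Ag)^\top\,W\,X(B^0,\widetilde\Psi^Bg')\ge\mu/2.
\]
By Lemma~\ref{lem-cov}, w.h.p.\ the vectors $X(A^0,\Psi^Ag)$ and $X(B^0,\Psi^Bg')$ have norm at most $\ell^{1/4}$. Propositions~\ref{prop-first} and \ref{prop-approx} then show that w.h.p.\ the maximum changes by $o(1)$ when $\widetilde\Psi^A,\widetilde\Psi^B$ are replaced by $\Psi^A,\Psi^B$. Under $\Pb$ the new maximum is at least $\Phi$. Under $\Qb$ each of its $k!^2$ terms has the law of $\Phi$, since the communities of the two graphs can be renamed separately. Theorem~\ref{thm-stat} and Chebyshev's inequality show that both error probabilities tend to $0$.

It remains to bound the running time. We stop with an arbitrary answer if some degree exceeds $\ell$, which has probability $o(1)$. Otherwise all embeddings of a tree with $O(Lt)$ vertices can be listed in time $n\ell^{O(Lt)}=n^{1+o(1)}$. This computes $S$, and it lists the embeddings of each decorated path without its anchors. For each such embedding, the sum over the anchors is a polynomial of bounded degree in four numbers: the numbers of unused vertices with each possible adjacency to $\phi(v_0)$ and $\phi(v_{L+1})$.

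Each $Q_j$ is a sparse matrix plus a matrix of rank one, and Step 4 has $\ell^{O(1)}$ candidates. Finally, Lemma~\ref{lem-glue} expresses $\Gamma_1$ and $M_1$ as sums of $n^{o(1)}$ explicit terms, so $W$ and $\mu$ take time $n^{o(1)}$.
\end{proof}

\appendix

\section{Preliminary results on trees}

A \emph{gluing} of rooted trees $\tau,\tau'$ is an isomorphism between a subtree of $\tau$ and a subtree of $\tau'$, both containing the root. We write $F$ for the common part and $U$ for the union. Given a set $\mathsf C$ of leaves of $\tau$, the count of $(\tau,w)$ \emph{centered at} $\mathsf C$ is
\[
\sum_{\mathsf B\subset\mathsf C}(-d)^{|\mathsf B|}N\big(\tau-\mathsf B,\ \E_\tau[w\mid\sigma_{\tau-\mathsf B}]\big).
\]

\begin{lemma}\label{lem-glue}
For patterns $p=(\tau,w)$ and $p'=(\tau',w')$,
\[
\E\big[N(p;\cT)\overline{N(p';\cT')}\mid\sigma_o\big]=\sum_{\text{gluings}}d^{|E(U)|}s^{|E(F)|}\,\E_U[w\overline{w'}\mid\sigma_o].
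\]
With $\cT$ in place of $\cT'$, the formula holds without $s^{|E(F)|}$. For centered counts, both formulas hold with the sum restricted to the gluings in which $F$ contains all centered leaves of both trees.
\end{lemma}

\begin{proof}
A pair of embeddings in $\cG$ amounts to a gluing and an embedding of $U$. By the formula for Poisson factorial moments, the expected weighted number of embeddings of $U$ is $\lambda^{|E(U)|}\E_U[w\overline{w'}\mid\sigma_o]$. The required edges survive with probability $s^{|E(U)|+|E(F)|}$, or $s^{|E(U)|}$ if only $\cT$ is used.

For centered counts, fix a gluing. The deleted sets range over all sets of centered leaves outside $F$. The resulting terms are equal up to the sign $(-1)^{|\mathsf B|+|\mathsf B'|}$. They cancel unless there is no such leaf.
\end{proof}

Let $Z(\tau,w)$ be $d^{-|E(\tau)|/2}$ times the count centered at all leaves. A rooted subtree that contains all leaves is the whole tree. So for $Z=Z(\tau,w)$ and $Z'=Z(\tau',w')$,
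\begin{equation}\label{eq-Z}
\langle Z,Z'\rangle=\sum_{\text{isomorphisms }\tau\to\tau'}\E_\tau[w\overline{w'}],\qquad\langle\widehat Z,\widehat Z'\rangle=s^{|E(\tau)|}\langle Z,Z'\rangle.
\end{equation}

Put $\|g\|_*^2=\max_a\E[|g|^2\mid\sigma_o=a]$, a norm equivalent to that of $L^2(\cT)$. Let $[g_1,\dots,g_r]$ be the sum of $\prod_ig_i(\cT_{u_i})$ over all tuples of distinct children $u_1,\dots,u_r$ of the root.

\begin{lemma}\label{lem-bracket}
With $\nu\sim\mathrm{Poi}(d)$, we have $\|[g_1,\dots,g_r]\|_*\le r!\,\|\binom\nu r\|_2\prod_i\|g_i\|_*$. For a fixed tree $\tau$ with marked leaves $u_1,\dots,u_r$,
\[
\Big\|\sum_{\phi:\tau\hookrightarrow\cT}\prod_ig_i(\cT_{\phi(u_i)})\Big\|_*=O\Big(\prod_i\|g_i\|_*\Big).
\]
In particular, $\|N^t(f)-N^\infty(f)\|_*=O(\gamma^{-t/2})$ for a fixed template $f$. The constants are locally uniform in $s$ on the range $\gamma>1$.
\end{lemma}

\begin{proof}
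Given the children of the root and their labels, each term of the bracket is a product of independent variables. The triangle inequality gives the first bound. The second follows by induction on the depth of $\tau$. The third follows from the second by multilinearity and \eqref{eq-mart}.
\end{proof}

\section{Proof of Theorem~\ref{thm-explicit}}\label{app-explicit}

Put $x=s^2$. Let $R(x)=\sum_\tau x^{|\tau|}$, where $\tau$ runs over unlabeled rooted trees and $|\tau|$ is the number of vertices. By \cite{Ott48}, this series has radius of convergence $\alpha<0.3384$, and
\begin{equation}\label{eq-Otter}
R(x)=x\prod_\tau(1-x^{|\tau|})^{-1}=x\exp\Big(\sum_{j\ge1}\frac{R(x^j)}j\Big),\qquad R(\alpha)=1.
\end{equation}
The variables $Z(\tau,1)$ lie in $\cO_0$. Hence \eqref{eq-Z} gives, as in \cite{GMS24},
\begin{equation}\label{eq-H0}
s^2H(\cO_0)\ge R(x).
\end{equation}

\subsection{Proof of Item (1)}

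Let $v$ be a vertex of a rooted tree $\tau$ that is not a leaf. For $r\ge0$, let $\tau^r$ be $\tau$ with a path of length $r$ attached at $v$, and let $v_r$ be the far end of this path. Call $(\tau,v)$ \emph{rigid} if, for every $r\ge0$, every automorphism of $\tau^r$ fixes $v_r$. In that case $|\Aut\tau^r|=|\Aut\tau|$. Let $R^\bullet(x)=\sum x^{|\tau|}$, summed over the isomorphism classes of rigid pairs.

\begin{lemma}\label{lem-rigid}
We have $s^2I(\cO)\ge R(x)+YR^\bullet(x)$.
\end{lemma}

\begin{proof}
Fix $j\ne0$. For a rigid pair $(\tau,v)$, define
\[
g_{\tau,v}=\sqrt{\frac{1-1/\gamma}{|\Aut\tau|}}\ \sum_{r\ge0}(\epsilon\sqrt d)^{-r}Z\big(\tau^r,\chi_j(\sigma_{v_r})\big).
\]
By \eqref{eq-Z} and rigidity, this is a unit vector of charge $j$.

To see that it lies in $\cO$, let $N_r$ be the count of $(\tau^r,\chi_j(\sigma_{v_r}))$ centered at the leaves of $\tau$ only, and put $N_{-1}=0$. The $r$th term of the sum is $d^{-|E(\tau)|/2}(d\epsilon)^{-r}(N_r-d\epsilon N_{r-1})$. So the partial sums equal $d^{-|E(\tau)|/2}(d\epsilon)^{-r}N_r$. Since $\chi_j$ is a linear function of $\psi$, they converge to a linear combination of variables $N^\infty(f)$ with the single marked leaf $v_1$.

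Let $w_v=\varphi_j(\sigma_u,\sigma_v)$ if $v$ has a parent $u$, and let $w_o=\chi_j(\sigma_o)$. Put
\[
y_{\tau,v}=\big(s^{|E(\tau)|}|\Aut\tau|\big)^{-1/2}\,\widehat Z(\tau,w_v).
\]
These vectors are orthonormal. By \eqref{eq-Z} it suffices to check that $\E_\tau[w_v\overline{w_{v'}}]=0$ for $v\ne v'$. We may assume that $v$ is not an ancestor of $v'$. The labels outside the subtree at $v$ then determine $w_{v'}$, and given these labels $w_v$ has mean zero.

By \eqref{eq-Z} and Lemma~\ref{lem-innov}, $\langle\widehat g_{\tau,v},y_{\tau,v}\rangle\ge s^{|E(\tau)|/2}\,b\sqrt{1-1/\gamma}$. Lemma~\ref{lem-diag} gives $s^2H(\cO_j)\ge b^4(1-1/\gamma)^2R^\bullet(x)$. Combine this with \eqref{eq-I} and \eqref{eq-H0}.
\end{proof}

A single vertex is rigid, so $R^\bullet(x)\ge x$. Since $R(x)>x$ and $R(\alpha)=1$, this settles the cases $x\ge1/(1+Y)$ and $x\ge\alpha$. The remaining case needs two more estimates.

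\begin{lemma}\label{lem-numerics}
For $0<x<\alpha$ and $R=R(x)$, we have
\[
R^\bullet(x)>\frac{R}{5(1-R)}\qquad\text{and}\qquad\frac{(1-R)^2}R\le4\Big(\frac\alpha x-1\Big).
\]
\end{lemma}

\begin{proof}
Start with a tree rooted at $v$ in which no child subtree of $v$ is a path rooted at its end. This pair is rigid. By \eqref{eq-Otter} such trees have total weight $R\vartheta$, where $\vartheta=\prod_{r\ge1}(1-x^r)\ge1-x-x^2$. Apart from the single vertex, they have at least $4$ vertices.

A rigid pair $(\tau,v)$ with $|\tau|=N\ge4$ can be extended as follows. Add a new root whose child subtrees are $\tau$ and any multiset of trees that contains no $\tau^r$, $r\ge0$. The new pair is rigid, and different choices give nonisomorphic pairs. By \eqref{eq-Otter}, summing over the choices multiplies the weight by $R\prod_{r\ge0}(1-x^{N+r})$.

The size $N$ increases with each extension. So along any sequence of extensions, the product of all the factors $1-x^{N+r}$ is at least $1-x^4/(1-x)^2\ge0.97$. Summing over the number of extensions gives
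\[
R^\bullet(x)\ge x+0.97\,\frac{R\vartheta-x}{1-R}\ge0.97\,\frac{R(\vartheta-x)}{1-R}.
\]
The first bound follows because $\vartheta-x\ge1-2x-x^2>0.208$.

For the second bound, let $P(x)=\sum_{j\ge2}R(x^j)/j$, a convex function. Comparison with plane trees gives $R'(z)\le(1-4z)^{-1/2}$ for $z<1/4$. Hence
\[
\alpha P'(\alpha)\le\frac{\alpha^2}{(1-\alpha)\sqrt{1-4\alpha^2}}<\frac14.
\]
Put $u=\alpha/x-1$. For $z\in[0,1]$ we have $e^{-z}\ge1-z+z^2/3$ and $e^{z/4}\le1+z/3$. Together with \eqref{eq-Otter}, these give
\[
1+\frac{(1-R)^2}{3R}\le\frac{e^{R-1}}R=\frac\alpha x\,e^{P(\alpha)-P(x)}\le(1+u)\exp\Big(\frac u{4(1+u)}\Big)\le1+\frac{4u}3.\qedhere
\]
\end{proof}

If $\alpha/(1+Y/20)\le x<\alpha$, the second bound gives $(1-R)^2/R\le Y/5$. The first then gives $YR^\bullet(x)>1-R$, and Lemma~\ref{lem-rigid} proves Item (1).

\subsection{Proof of Item (2)}

Let $m_a=k\Pr(\sigma_o=a\mid O)-1$. These variables are bounded, centered and sum to zero. By symmetry, $\E m_am_c=q\,\omega(a,c)$ for some $q\ge0$. For $j\ne0$, the function
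\[
\E[\chi_j(\sigma_o)\mid O]=\frac1k\sum_a\chi_j(a)m_a
\]
lies in $\cO_j$ and has squared norm $q$. Testing it against $g_{\tau,v}$ for the single-vertex tree shows that $q\ge1-1/\gamma>0$. Apply Lemma~\ref{lem-diag} to its normalization and $y=\chi_j(\sigma_o)$. This gives $H(\cO_j)\ge q^2$, so
\[
s^2I(\cO)\ge R(x)+(k-1)b^4q^2x.
\]
As $R(x)\uparrow1$ for $x\uparrow\alpha$, Item (2) follows from the next lemma. Its proof adapts the expansion in \cite{Sly11} to the observed tree.

\begin{lemma}
For $k\ge5$ there is $q_0(k,\epsilon)>0$ such that $q\ge q_0$ whenever $\gamma>1$.
\end{lemma}

\begin{proof}
Since $q\ge1-1/\gamma$, we may assume $\gamma\le|\epsilon|^{-1/2}$. Then $|d\epsilon^3|\le|\epsilon|^{1/2}<1$, and all constants below depend only on $k$ and $\epsilon$.

Let $\pi$ be the law of $O$. Observing $O(\cT)$ is the same as observing the multiset of the $O(\cT_u)$ over the children $u$ of the root. Given $\sigma_o=a$, this multiset is a Poisson process with intensity $d\cdot(1+\epsilon m_a)\pi$. Let $\E_0$ refer to the Poisson process with intensity $d\cdot\pi$. Relative to it, the conditional law has density $V_a=\prod_u(1+\epsilon m_a(\cT_u))$. The unconditional law has density $\bar V=\frac1k\sum_aV_a$, and $m_a=V_a/\bar V-1$. Moreover,
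\begin{equation}\label{eq-Poisson}
\E_0\prod_iV_{a_i}=\exp\Big(d\,\E\Big[\prod_i(1+\epsilon m_{a_i})-1\Big]\Big).
\end{equation}
The exponent is $O(q)$. So for any fixed polynomial $P$,
\begin{equation}\label{eq-firstorder}
\E_0P(V)=P(\mathbf 1)+d\,\E\big[P(\mathbf 1+\epsilon m)-P(\mathbf 1)\big]+O(q^2).
\end{equation}

We first bound third moments. Let $z=m_{a_1}m_{a_2}m_{a_3}$. Applying \eqref{eq-firstorder} to $\prod_i(V_{a_i}-\bar V)$ and to $\bar V(\bar V^2-1)^2$ gives
\[
\E_0[z\bar V^3]=d\epsilon^3\,\E z+O(q^2),\qquad\E_0[\bar V(\bar V^2-1)^2]=O(q^2).
\]
We have $\E z=\E_0[z\bar V]$ and $\E z^2=O(q)$. By the Cauchy--Schwarz inequality, $\E_0[z\bar V^3]=\E z+O(q^{3/2})$. Since $|d\epsilon^3|$ is bounded away from $1$, we conclude that $\E z=O(q^{3/2})$.

Now take $P(V)=(\frac1k\sum_aV_a^2-\bar V^2)(2-\bar V)$. Since $1/\bar V\ge2-\bar V$, we have $(k-1)q\ge\E_0P(V)$. For each monomial of $P$, the exponent in \eqref{eq-Poisson} is $\gamma q\sum_{i<j}\omega(a_i,a_j)+O(q^{3/2})$. Expand the exponentials to second order. The terms of order zero and one add up to exactly $d\,\E P(\mathbf 1+\epsilon m)=(k-1)\gamma q$.

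For the second-order terms put $r=k-1$. The averages of $(\sum_{i<j}\omega(a_i,a_j))^2$ over the monomials of
\[
\tfrac1k\textstyle\sum_aV_a^2,\qquad\bar V^2,\qquad\bar V\cdot\tfrac1k\sum_aV_a^2,\qquad\bar V^3
\]
are $r^2$, $r$, $r^2+4r$ and $3r$, respectively. With the coefficients $2,-2,-1,1$ they sum to $r(r-3)=(k-1)(k-4)$. Therefore
\[
q\ge\gamma q+\frac{k-4}2\gamma^2q^2-O(q^{5/2}).
\]
For $\gamma>1$ and $k\ge5$ this gives $q^2=O(q^{5/2})$. As $q>0$, the lemma follows.
\end{proof}

\subsection{Proof of Item (3)}

Fix $k,\epsilon,s$ and let $\lambda\to\infty$. By \eqref{eq-mart}, rounding $h_u$ to the nearest $\psi(a)$ returns $\sigma_u$ with probability $1-O(1/d)$. So given $\sigma_u=a$, the number of children of $u$ that round to $c$ is Poisson with mean $dK(a,c)+O(1)$. Let $\widetilde\sigma_u$ be the most frequent rounded label among the children if $\epsilon>0$, and the least frequent if $\epsilon<0$. This is a function of $O(\cT_u)$, and it differs from $\sigma_u$ with probability $e^{-\Omega(d)}$.

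For a rooted tree $\tau$ with a coloring $c$, let $z_{\tau,c}$ be $Z(\tau,\mathbf 1_{\sigma=c})$ divided by its norm. By \eqref{eq-Z} this norm does not depend on $\lambda$. The vectors $y_{\tau,c}=s^{-|E(\tau)|/2}\widehat z_{\tau,c}$ are orthonormal as $(\tau,c)$ runs over isomorphism classes.

Define $g_{\tau,c}\in\cO$ by evaluating $z_{\tau,c}$ with $\widetilde\sigma$ in place of $\sigma$. The two variables agree outside an event of probability $d^{O(1)}e^{-\Omega(d)}$, and both have fourth moments at most $d^{O(1)}$. Hence $\|g_{\tau,c}-z_{\tau,c}\|\to0$. Applying Lemma~\ref{lem-diag} to finitely many colored trees at a time, we get
\[
\liminf_{\lambda\to\infty}H(\cO)\ge\sum_{(\tau,c)}s^{2|E(\tau)|}.
\]
The sum diverges when $s^2>\alpha_k$. Since $b$ does not depend on $\lambda$, Item (3) follows from \eqref{eq-I}.

\section{Supplementary proofs}

\subsection{Proof of Lemma~\ref{lem-dense}}\label{app-dense}

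Let $\mathcal W\subset\cO$ be the closed span of the $N^\infty(f)$. It contains the constants and the coordinates of $h_o$. A bracket of template counts is a template count, so $\mathcal W$ is closed under brackets by Lemma~\ref{lem-bracket}. If $g\in\mathcal W$, then
\begin{equation}\label{eq-product}
\prod_{u\text{ child of }o}g(\cT_u)=\sum_{r\ge0}\frac1{r!}[\underbrace{g-1,\dots,g-1}_{r}]\in\mathcal W.
\end{equation}
The series converges in $L^2$ because $\binom\nu r\le z^{-r}(1+z)^\nu$ for every $z>0$.

Fix $\theta\in\mathbb R^{k-1}$. For $u$ in generation $t$, let $y_u=(d\epsilon)^{-t}\langle\theta,h_u\rangle$. Iterating \eqref{eq-product} shows that $F_t=\prod_u(1+\mathrm iy_u)\in\mathcal W$. We have $\sum_uy_u=\langle\theta,h_o\rangle$ and $\E\sum_uy_u^2=O(\gamma^{-t})$. Thus $F_t\to e^{\mathrm i\langle\theta,h_o\rangle}$ in probability.

Let $\nu_j$ be the size of generation $j$. For some $x_0=O((d\gamma)^{-t})$ we have $1\le\E|F_t|^2\le\E(1+x_0)^{\nu_t}$. The numbers $x_j=\E(1+x_0)^{\nu_j}-1$ satisfy
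\[
x_{j+1}=e^{dx_j}-1\le dx_j(1+dx_j)\qquad\text{as long as }dx_j\le1.
\]
For large $t$ we have $\prod_{j<t}(1+2d^{j+1}x_0)\le2$, so induction gives $x_j\le2d^jx_0$ for all $j\le t$. Hence $\E|F_t|^2\to1$. Convergence in probability together with convergence of the norms implies convergence in $L^2$. So $e^{\mathrm i\langle\theta,h_o\rangle}\in\mathcal W$ for all $\theta$, and therefore $L^2(O_0)\subset\mathcal W$.

Suppose that $L^2(O_t)\subset\mathcal W$. Consider the products \eqref{eq-product} in which $g$ is a function of $O_t$ with values in $[0,1]$. They form a multiplicative class that generates the $\sigma$-field of $O_{t+1}$. By the monotone class theorem, $L^2(O_{t+1})\subset\mathcal W$. Martingale convergence now gives $\mathcal W=\cO$. \qed

\subsection{The two forms of the criterion}\label{app-equiv}

\begin{proposition}
We have $s^2I(\cO)>1$ if and only if $H(\cO)=\infty$.
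\end{proposition}

\begin{proof}
One direction is \eqref{eq-I}. For the other, take $D$, $\cV$ and $f_1,\dots,f_m$ from Section~\ref{sec-choice}, and let $L$ be arbitrary. Root each decorated path at $v_0$ and take its count in $\cT$, centered at the anchors. Divide by $(d^{L+2D+2}D!(D+1)!)^{1/2}$ and let $t\to\infty$. The limits lie in $\cO$.

By Lemma~\ref{lem-glue}, only gluings that share all anchors contribute to their inner products. These gluings were classified in the proof of Lemma~\ref{lem-cov}. So the limits have Gram matrix $\Gamma$ and their conditional expectations have Gram matrix $M$, both formed with $t=\infty$ and with $s$ in place of $s_n$. Lemma~\ref{lem-chain} gives $H(\cO)\ge s^{4D+4}(s^2I(\cV))^L$. Now let $L\to\infty$.
\end{proof}

\end{document}
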